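# What Is an Expiration Date Worth? An Inverse-Ackermann Law for Status Updates over a Shared Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ plants whose samples expire and whose sensors share one channel with i.i.d. erasures and immediate feedback. Expiration dates are arbitrary, except that they do not depend on the schedule. We ask how much bandwidth a causal scheduler needs to match the *outage* (time without a valid sample) of a clairvoyant scheduler that makes $M\le N$ transmissions per slot. For a fixed success probability and a fixed $\epsilon>0$, the worst-case answer is $\Theta(M\alpha(N/M))$, where $\alpha$ is the inverse Ackermann function. We (i) give a deterministic, model-free policy that comes within a factor $1+\epsilon$ at this bandwidth while reading only the dates on delivered packets, (ii) prove that every causal policy needs this order for any constant factor, even if it knows the lifetime statistics, and (iii) prove that policies with no advance notice of expiration need $\Omega(\sqrt{NM})$ transmissions per slot. These are scaling laws, and their constants are not optimized.

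## I. Introduction

A status update matters only while a controller can act well on it. Ahmed, Ghosh, Wang and Shroff [1] made this precise by giving each sample an *expiration time*, derived from the plant and its task. They proposed it as an answer to Weaver's effectiveness (Level-C) question [2]. For one Kalman-filtered plant on a reliable link, they showed that just-in-time (JIT) transmission is optimal when transmissions are not too costly. For one lossy link with i.i.d. lifetimes, they studied a coupon-collector MDP.

An expiration time differs from the Age of Information (AoI) [3], the Age of Incorrect Information [4] and the Urgency of Information [5] because it announces a future need. The experiments in [1] suggest that this helps. They leave open how much it can help, and whether one number per packet is all that a scheduler needs to know about a plant. We answer both questions for many plants competing for one lossy channel.

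Multi-source AoI scheduling has constant-factor guarantees for fixed linear costs [6] and regret guarantees for costs that change between epochs [7]. Constant lifetimes on a reliable channel give pinwheel scheduling [8], [9], and varying deadlines have been studied there from the viewpoint of offline complexity [10]. None of these results covers lifetimes that are revealed sample by sample.

The closest work is on online broadcast scheduling, where one transmission serves all pending requests for a page. Constant competitive ratios are known for the number of deadlines met [11]. With extra speed in the sense of [12], they are also known for the maximum and average delay factor [13], [14]. These guarantees allow many deadlines to be missed when the optimum misses none, so they do not bound outage. For arbitrary job-dependent delay costs, constant extra speed is insufficient even without broadcasting [15].

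Three ideas in our proofs come from earlier work. Waiting so that requests can merge appears in [13]. Charging part of a policy's cost to the policy itself comes from [16], [14]. The recursion behind our packing lemma follows the top-down style of Seidel and Sharir [17].

**Table I.** Worst-case bandwidth factor needed for a fixed outage ratio above one, at a fixed success probability.

| The scheduler sees | Factor | Result |
|---|---|---|
| Which samples have expired so far | $\Omega(\sqrt{N/M})$ | Theorem 3 |
| Dates on delivered packets | $\Theta(\alpha(N/M))$ | Theorems 1, 2 |
| Dates at all sensors, and their statistics | $\Theta(\alpha(N/M))$ | Theorems 1, 2 |

Sections II and III set up the model. Section IV gives the policy, and Section V gives the converses.

### Main Contributions

**C1.** We design *Budgeted JIT* (BJIT). With success probability $p$ and a bandwidth factor $O(\alpha(N/M)/(p\epsilon))$, its outage is at most $1+\epsilon$ times that of a scheduler that foresees all lifetimes and erasures. This holds even when the latter's outage is exponentially small.

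**C2.** We prove that the factor $\alpha(N/M)$ is necessary for fixed $p$ and $\epsilon$. In particular, no constant bandwidth factor gives a constant outage ratio.

**C3.** We show that, without advance notice of expiration, the factor is at least of order $\sqrt{N/M}$.

**C4.** We bound BJIT's energy use when a small additive outage is allowed. We also extend the guarantee to monotone control losses of bounded dynamic range.

## II. Characterizing Expiration Profiles

Time is slotted, $t=0,1,\dots$. Let $d_i(t)$ be the *expiration date* of the best sample held by sensor $i$ in slot $t$. That sample is valid in the slots before $d_i(t)$. The controller's initial sample has date $d_i(-1)$.

**Definition 1 (Profile).** A *profile* is a family of dates $d_i(t)\in\mathbb Z\cup\{\infty\}$, for $1\le i\le N$ and $t\ge-1$, with
$$t<d_i(t)\le d_i(t+1).$$

**Assumption 1 (Exogenous dates).** The profile may be deterministic or random. It is independent of the channel and is not affected by scheduling decisions.

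Two models of [1] fit this definition. In the coupon-collector model, $d_i(t)$ is $t$ plus the sender's stored lifetime. For a Kalman-filtered plant with an MSE cap, $d_i(t)=t+T_t^{\mathrm{MSE}}$, which is nondecreasing by [1, App. A]. Lifetimes that depend on the closed-loop trajectory, as in the CartPole study of [1], fall outside Assumption 1.

**Remark 1 (Every profile comes from a plant).** Take a scalar random walk with unit process variance and steady-state filter variance $\bar P$. A sample from slot $s$ has MSE $\bar P+t-s$ in slot $t$. Under the cap $\tau_t=\bar P+t-\min\{s:d_i(s)>t\}$, it is valid exactly when $t<d_i(s)$.

## III. Shared-Channel Formulation

**Polls and stamps.** A receiver polls sources one after another and learns each outcome at once. For every source, slot and poll index, an independent Bernoulli variable of mean $p\in(0,1]$ determines whether that poll would succeed. Put $q=1-p$.

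The receiver keeps a *stamp* $D_i$ for each source, initially $d_i(-1)$. A successful poll, or *delivery*, in slot $t$ sets $D_i=d_i(t)$.

**Objective.** Source $i$ is in *outage* in slot $t$ if $D_i\le t$ at the end of that slot. Let $L_t$ count the sources in outage and $Z_t$ the deliveries. Thus $N-L_t$ is the validity reward of [1], summed over plants. A bar denotes a long-run average, as in
$$\bar L=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E L_t.$$

**Information.** A policy makes at most $B$ polls per slot and may randomize. It knows its past actions and their outcomes. We call it

- *stamp-driven* if it also sees its stamps;
- *causal* if, in slot $t$, it sees $d_i(s)$ for all $i$ and all $s\le t$;
- *expiration-blind* if, in slot $t$, it sees only $\min\{d_i(s),t+1\}$ for all $i$ and all $s\le t$.

A blind policy knows every age. It also knows which samples are invalid in the current slot, in time to replace them within that slot.

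**Benchmark.** A *benchmark* is any rule that makes at most $M\le N$ polls per slot. It may know the whole profile and all channel variables in advance. Its quantities carry a star. Let $X_t$ count the sources in outage under the policy but not under the benchmark, so that $L_t\le L_t^*+X_t$.

**The function $\alpha$.** Let $A_1(x)=2x$ and $A_{k+1}(x)=A_k^{(x)}(1)$, where the superscript denotes iteration. Thus $A_2(x)=2^x$, and $A_3$ is the tower function. Define
$$\alpha(x)=\min\{k\ge1:A_k(3)\ge x\}.$$
This function is unbounded, but it is at most $5$ up to a tower of $65536$ twos.

## IV. Order-Optimal Scheduling Policy

JIT fails on a shared channel because many samples can expire together. Always polling the earliest stamp also fails, because that sensor may have nothing better to send. BJIT polls a group early once the group is too large for the benchmark to serve before it expires. Then either most of its sensors already hold better samples, or the benchmark also suffers outage.

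### A. Budgeted Just-in-Time Scheduling

Let $H$ be the least power of two with $H\ge N/M$. An interval $[t,t+h)$ of slots is *dyadic* if $h$ is a power of two dividing $t$. A *block* is a dyadic interval with $t\ge0$ and $h\le H$. A *frame* is a block of length $H$.

A *window* of a block $J$ is an interval that contains $J$, ends where $J$ ends, and lies in the same frame.

**Algorithm 1 (BJIT).** The parameters are an integer budget $C$ and a guard time $\theta\in\{0,1,\dots,\infty\}$. A queue of sources starts empty. A source leaves it as soon as it is delivered. In slot $t$:

1. **Admission.** For each block $J=[t,t+h)$, longest first, let $S_J$ be the set of unqueued sources with stamp below $t+3h$. If $|S_J|\le8Mh$, *skip* $J$. Otherwise test whether every window $W$ of $J$ satisfies
$$|S_J|+\sum_{\substack{J'\text{ already accepted}\\ J'\subseteq W,\ |J'|\ge h}}|S_{J'}|\le CM|W|.\tag{1}$$
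If so, *accept* $J$ and add $S_J$ to the queue. If not, *reject* $J$.
2. **Queue lane.** Repeat $\lfloor B/2\rfloor$ times: poll a queued source with the smallest stamp, if there is one.
3. **Guard lane.** Repeat $\lfloor B/2\rfloor$ times: among sources with stamp at most $t+\theta$ that have not been delivered in this slot, poll one with the smallest stamp, if there is one.

BJIT is stamp-driven and uses no lifetime statistics. For one source with $p=1$ and $\theta=0$, it is JIT.

Rejecting a block of length $h$ endangers on the order of $Mh$ sources for about $h$ slots. Longer blocks are therefore worth more per poll, so test (1) ignores what shorter blocks have spent. Total admissions can then exceed the budget. The next lemma limits the excess.

**Lemma 1 (Packing).** *For every block $I$, the accepted blocks $J\subseteq I$ satisfy*
$$\sum_J|S_J|\le(\alpha(N/M)+12)\,CM|I|.$$

*Proof.* See Appendix A.

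### B. Performance Guarantee

**Theorem 1 (Achievability).** *Let $0<\epsilon\le1$, $C=\lceil2^{23}/\epsilon\rceil$, and*
$$B\ge 20\,C\,(\alpha(N/M)+13)\,M/p.$$
*Put $\sigma=q^{M(\theta+1)}$, with $\sigma=0$ if $\theta=\infty$. Under Assumption 1, for every profile, benchmark and horizon $T$, BJIT satisfies*
$$\sum_{t<T}\mathbb E X_t\le\epsilon\sum_{t<T+3H}(\mathbb E L_t^*+\sigma).\tag{2}$$
*Moreover:*

*(i) If $\theta=\infty$, then $\bar L\le(1+\epsilon)\bar L^*$.*

*(ii) If $\theta<\infty$, then $\bar L\le(1+\epsilon)\bar L^*+\epsilon\sigma$ and $\bar Z\le(\theta+3)\bar Z^*+5\bar L^*$.*

*Proof.* See Appendix B.

One policy satisfies (2) against all benchmarks, whichever plants they favor. BJIT makes $\bar Z/p$ transmissions per slot, so (ii) is an energy bound. That bound grows linearly in $\theta$, while the additive outage falls exponentially.

When outage can be avoided altogether, the factor $\alpha$ disappears.

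**Corollary 1 (Feasible profiles).** *Let $p=1$, $C=644$ and $B\ge4CM$. If some benchmark never has an outage, then BJIT never has one.*

Dates can also describe objectives that are not binary. Let $\phi_i(s,t)$ be the loss of plant $i$ in slot $t$ when its latest delivery was in slot $s$.

**Corollary 2 (Graded losses).** *Suppose the losses are exogenous and take values in $\{0\}\cup[1,\rho]$. Suppose they are nonincreasing in $s$, nondecreasing in $t$, and zero when $s=t$. Suppose sensor $i$ knows $\phi_i(s,\cdot)$ in slot $s$. Let $\kappa=1+\lfloor\log_{1+\epsilon}\rho\rfloor$, and take $B$ as in Theorem 1. With $\kappa B$ polls per slot, $\kappa$ copies of BJIT achieve an average total loss at most $(1+\epsilon)^2$ times that of any benchmark.*

*Proofs.* See Appendix C.

## V. Converse Results

The factor $\alpha$ enters Theorem 1 through our admission test, but no causal policy can avoid it.

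**Theorem 2 (Causal policies).** *For every $p\in(0,1]$ and $R\ge1$ there is an $x_0$ with the following property. If $N/M\ge x_0$, there are a random profile and a benchmark such that every causal policy with*
$$B\le\alpha(N/M)\,M/768$$
*has $\bar L>R(\bar L^*+1)$. The policy may know the law of the profile. The benchmark does not need to foresee erasures.*

*Proof.* See Appendix D.

The construction arranges groups of deadlines so that missing any one group costs far more than all the outage that was unavoidable up to then. The policy must serve every group, although in hindsight most were not worth serving.

For fixed $p$ and $R>1$, Theorems 1 and 2 show that the least $B/M$ guaranteeing $\bar L\le R\bar L^*$ is $\Theta(\alpha(N/M))$. Removing the dates changes this order.

**Theorem 3 (Expiration-blind policies).** *If $p\sqrt{NM}\ge4$, there are a random profile and a benchmark with*
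$$\bar L^*\le Ne^{-p\sqrt{NM}/16}$$
*such that every expiration-blind policy with $B\le\sqrt{NM}/32$ has $\bar L\ge pM/8$.*

*Proof.* See Appendix E.

## VI. Conclusion

For exogenous lifetimes and i.i.d. erasures, a date on each packet reduces the worst-case bandwidth price of causality from at least order $\sqrt{N/M}$ to order $\alpha(N/M)$. Seeing all sensors' current dates and knowing their statistics does not improve that order. Our constants are far too large to guide a deployment. Practical constants, the best dependence on $p$ and $\epsilon$, and lifetimes that react to the schedule remain open.

## Appendix A: Proof of Lemma 1

Call a finite family of dyadic intervals with weights $w_J\ge0$ *budgeted* if, for every member $J$ and every interval $W\supseteq J$ with the same right endpoint,
$$\sum_{J'\subseteq W,\ |J'|\ge|J|}w_{J'}\le|W|.\tag{3}$$
Subfamilies of a budgeted family are budgeted, and $w_J\le|J|$.

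By (1), the accepted blocks of one frame are budgeted with $w_J=|S_J|/(CM)$. Indeed, every other block in the sum starts before $J$. Extending $W$ beyond the frame only increases the right side.

**Claim.** *Suppose a budgeted family lies in an interval $I$, and its lengths have the form $h2^{-j}$ with $0\le j<A_k(r)$, where $k,r\ge1$. Then its weight is at most $k|I|+4rh$.*

The lemma follows with $h=|I|$, $r=3$ and $k=\alpha(N/M)$, because $1+\log_2H\le\max\{6,N/M\}\le A_k(3)$.

**Step 1: Splitting time.** Divide the lengths into $m$ consecutive groups, numbered from longest to shortest. Let $y_a$ be the largest right endpoint of a member in groups $a,\dots,m$. If there is none, and also for $a=m+1$, let $y_a$ be the left endpoint of $I$. The intervals $I_a=[y_{a+1},y_a)$ are disjoint.

A member contained in no $I_a$ straddles one of $y_2,\dots,y_m$. At most one member of each length straddles a given point. These members therefore weigh at most $2h(m-1)$.

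A member contained in $I_a$ belongs to a group numbered at most $a$. If $I_a$ is nonempty, some member $J_a$ of group $a$ ends at $y_a$. The members inside $I_a$ that are at least as long as $J_a$ weigh at most $|I_a|$: if there are any, then $J_a\subseteq I_a$, and (3) applies with $W=I_a$. This covers all members of groups $1,\dots,a-1$ inside $I_a$.

**Step 2: Induction on $k$.** For $k=1$, use $m=2r$ groups of one length each. Step 1 then covers all members and gives the bound $|I|+4rh$.

For $k\ge2$, put $n_a=A_k(a)$ and use $m=r$ groups. Group 1 has $0\le j<n_1$, and group $a\ge2$ has $n_{a-1}\le j<n_a$. It remains to bound the weight of group $a$ inside $I_a$.

Since $n_1=A_{k-1}(1)$, this weight is at most $(k-1)|I_1|+4h$ for $a=1$. For $a\ge2$ we have $n_a=A_{k-1}(n_{a-1})$, so it is at most
$$(k-1)|I_a|+4n_{a-1}2^{-n_{a-1}}h\le(k-1)|I_a|+2h.$$
Adding the terms from Step 1 gives
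$$k|I|+4h+2h(r-1)+2h(r-1)=k|I|+4rh.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

Steps 1–4 show that BJIT falls far behind only through bad luck, an earlier failure at a larger scale, or nearby benchmark outage. Steps 5 and 6 sum these effects. Step 7 counts deliveries.

By conditioning, we may take the profile to be deterministic. Put
$$\Lambda=(\alpha(N/M)+13)C,\qquad Y=\sum_{u<T+3H}(\mathbb EL_u^*+\sigma),$$
where sums over slots start at $0$. Extend time to negative slots, with no polls and with $d_i(s)=d_i(-1)$.

At a slot boundary, a source *lags* if its BJIT stamp is below its benchmark stamp. No source lags at time $0$, and none lags at the end of a slot in which BJIT delivers it. A source starts to lag only through a benchmark delivery, and there are at most $M$ of those per slot.

For a dyadic interval $J=[t,t+h)$ of any length, put $e(J)=t+3h$. A source is *due for $J$* while its BJIT stamp is below $e(J)$. We call $J$

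- *clear* if, at its end, at most $9Mh$ sources both lag and are due for it;
- *crowded* if, at its start, more than $CMh$ sources are due for it;
- *exposed* if $3h>\theta$ or $\min_i d_i(t-1)<e(J)$.

Intervals in negative time are clear, and so are those with $h\ge H$. Hence every unclear interval is a block. Exposure is not random.

**Step 1: Channel estimates.** Call a polling opportunity *good* if its channel variable equals one. For an unused opportunity, take the variable of source 1. BJIT chooses each source before seeing its variable, so opportunities are good independently with probability $p$.

A lane is *lucky* on an interval of $h$ nonnegative slots if it has at least $k=\Lambda Mh$ good opportunities there. Let $\nu=\lceil3/p\rceil+1\le5/p$, so that $q^\nu\le q/20$. The lane's opportunities contain $2k$ disjoint groups of size $\nu$. If it is unlucky, at least $k$ of these groups have no good opportunity. Therefore
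$$\Pr(\text{unlucky})\le4^kq^{\nu k}\le(q/5)^{\Lambda Mh}.\tag{4}$$

Every exposed block satisfies
$$q^{3Mh}\le\mathbb EL^*_{e(J)-1}+\sigma.\tag{5}$$
This is immediate if $3h>\theta$. Otherwise take $i$ with $d_i(t-1)<e(J)$. With probability $q^{3Mh}$, every poll of $i$ available to the benchmark in $[t,e(J))$ would fail. Then $i$ is in outage in slot $e(J)-1$.

**Step 2: When a block is clear.** Let $a_J$ be the number of admissions made by blocks contained in $J$.

**Lemma 2.** *If a block $J$ of length $h$ is neither rejected nor crowded, and the queue lane has at least $CMh+a_J$ good opportunities in $J$, then $J$ is clear.*

*Proof.* When polling begins in $J$, all but at most $8Mh$ due sources are queued. Suppose one of the queued due sources is not delivered during $J$. Then every good opportunity of the queue lane removes some other due entry.

At most $CMh$ due entries are present at the start. At most $a_J$ are added later, since a block starting strictly inside $J$ is contained in $J$. There are too few other entries, a contradiction.

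Thus all but $8Mh$ of the due sources are delivered during $J$. At most $Mh$ of the delivered ones lag again by its end. $\square$

By Lemma 1, a lucky queue lane has enough good opportunities for Lemma 2.

**Step 3: Counting admissions.** For a block $J=[t,t+h)$, define
$$\ell_J=\min\{L_u^*:t+3h\le u<t+4h\}.$$
At the start of $J$, at most $4Mh+\ell_J$ due sources do not lag. Indeed, their benchmark stamps are below $t+3h$, and the benchmark delivers at most $4Mh$ of them before time $t+4h$.

Let $g_J$ count the lagging sources in $S_J$. Then $|S_J|\le g_J+4Mh+\ell_J$. If $J$ is not skipped, then $4Mh<|S_J|/2$, and so
$$|S_J|\le2g_J+2\min\{\ell_J,|S_J|\}.\tag{6}$$

For a window $W$ starting at $s$, let $b$ be the power of two with $8|W|\le b<16|W|$. Let $W^-$ be the dyadic interval of length $b$ immediately before the one containing $s$. Every block $J\subseteq W$ has $e(J)\le s+3|W|\le e(W^-)$. Thus, if $W^-$ is clear,
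$$\#\{\text{sources lagging at }s\text{ with stamp}<s+3|W|\}\le10Mb\le160M|W|.\tag{7}$$

**Lemma 3.** *Suppose $W^-$ is clear. Let $\mathcal G$ be a set of blocks $J\subseteq W$ with $8M|J|<|S_J|\le CM|J|$. Suppose all of them are accepted, except possibly the one examined last. Then*
$$\sum_{J\in\mathcal G}|S_J|\le322M|W|+2\sum_{J\in\mathcal G}\sqrt{CM|J|\,\ell_J}.$$

*Proof.* Between two consecutive appearances in these sets $S_J$, a source leaves the queue, so BJIT delivers it. If it lags at the second appearance, the benchmark also delivered it between the two. If it lags at its first appearance, then either it is counted in (7) or the benchmark delivered it earlier in $W$.

These benchmark deliveries are distinct, so $\sum_{\mathcal G}g_J\le161M|W|$. Now use (6) and $\min\{x,y\}\le\sqrt{xy}$. $\square$

**Step 4: Rejection certifies benchmark outage.** Let $f(v)=\sqrt{L_v^*}$ on $[0,T+3H)$ and $f(v)=0$ elsewhere. Let $G(u)$ be the supremum of the averages of $f$ over intervals containing $u$. We use the Hardy–Littlewood maximal inequality in the form
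$$\sum_{u\in\mathbb Z}G(u)^2\le16\sum_{v\in\mathbb Z}f(v)^2.\tag{8}$$
To check the constant, cover $\{G>\lambda\}$ by intervals of average above $\lambda$, with overlap at most two. This gives $\lambda|\{G>\lambda\}|\le2\sum_{G>\lambda}f$. Integrate in $\lambda$ and apply Cauchy–Schwarz.

Give every crowded or rejected block $J$ a *witness* $W$. If $J$ is crowded, take $W=J$. Otherwise take a window that violates (1).

**Lemma 4.** *Let $C\ge644$, and let $J\subseteq[0,T)$ be a crowded or rejected block of length $h$ with witness $W$. If $W^-$ is clear, then $G(u)\ge\sqrt{CMh}/64$ for all $u\in J$.*

*Proof.* Suppose $J=[t,t+h)$ is crowded. Step 3 gives $CMh<164Mh+\ell_J$, so $\ell_J\ge CMh/2$. Averaging $f$ over $[t,t+4h)$ proves the claim.

Otherwise, apply Lemma 3 to $J$ together with the accepted blocks in (1). Let $W$ start at $s$, and let $\bar f$ be the average of $f$ over $[s,s+4|W|)$. For each length $h'$, the intervals defining $\ell_{J'}$ with $|J'|=h'$ are disjoint subsets of this interval. Hence
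$$\sum_{J'\in\mathcal G,\ |J'|=h'}\sqrt{\ell_{J'}}\le4|W|\bar f/h'.$$
Sum over $h'=h,2h,\dots$, using $\sum_{j\ge0}2^{-j/2}<4$. We obtain
$$CM|W|<322M|W|+32\sqrt{CM/h}\,|W|\,\bar f.$$
Therefore $\bar f\ge\sqrt{CMh}/64$. $\square$

**Step 5: Summing over unclear blocks.** Let
$$U=\sum M|J|^2,$$
where the sum is over exposed, unclear blocks $J\subseteq[0,T)$. By Step 2, each of them is of at least one of three types.

*(a) The queue lane is unlucky on $J$.* A slot equals $e(J)-1$ for at most one block of each length. By (4) and (5), the expected contribution is at most
$$Y\sum_{h\ge1}Mh^25^{-\Lambda Mh}\le Y\sum_{x\ge1}(4/5^\Lambda)^x\le Y/C.$$

*(b) $J$ has a witness $W$ with $W^-$ clear.* By Lemma 4, each such block containing $u$ has $M|J|\le2^{12}G(u)^2/C$. Their lengths are distinct powers of two, so the sum of $M|J|$ over them is at most $2^{13}G(u)^2/C$. Summing over $u$ and using (8), the expected contribution is at most $2^{17}Y/C$.

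*(c) $J$ has a witness $W$ with $P=W^-$ unclear.* The block $P$ is longer than $J$, ends no later than $J$ starts, and has $e(P)\ge e(J)$. So $P$ is exposed and is itself counted in $U$.

A block $J$ assigned to a given $P$ has length at most $|P|/8$ and lies in the $2|P|$ slots after $P$. Together these blocks contribute at most $M\cdot2|P|\cdot|P|/4=M|P|^2/2$. Type (c) therefore contributes at most $U/2$.

Since $U$ is bounded, we conclude that
$$\mathbb EU\le(2^{18}+2)\,Y/C.\tag{9}$$

**Step 6: From blocks to slots.** Fix $0\le u<T$. We may assume $\min_i d_i(-1)\le u$, since otherwise $X_u=0$.

For $j\ge0$, let $J_j=[t_j,t_j+2^j)$ be the dyadic interval with
$$t_j+2\cdot2^j\le u<t_j+3\cdot2^j.$$
Put $J_{-1}=\{u\}$. Each $J_j$ ends no later than $J_{j-1}$ starts.

Suppose $J_j$ is clear. Consider a source that has stamp at most $u$ at the end of $J_j$ and is not in benchmark outage in slot $u$. Either it lags at the end of $J_j$, or the benchmark delivers it within the next $2\cdot2^j$ slots. So there are at most $11M2^j$ such sources. This gives
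$$X_u\le11M2^j,\qquad \#\{i:D_i\le u\text{ at the end of }J_j\}\le L_u^*+11M2^j.\tag{10}$$

Let $m$ be the least $j\ge0$ such that $3\cdot2^j>\theta$ or $\min_i d_i(t_j-1)\le u$. It exists and is not random. Every $J_j$ with $j\ge m$ is exposed. The argument for (5) gives
$$q^{3M2^m}\le\mathbb EL_u^*+\sigma.\tag{11}$$

*Case 1: $J_m$ is unclear.* Take the least $j>m$ for which $J_j$ is clear. By (10), $X_u\le22M|J_{j-1}|$, and $J_{j-1}$ is counted in $U$. A block $J$ plays this role for at most $|J|$ slots $u$. All slots in Case 1 therefore contribute at most $22U$.

*Case 2: $J_m$ is clear.* Put $h=|J_{m-1}|\ge2^m/2$. By the minimality of $m$, the interval $J_{m-1}$ lies in nonnegative time. Also, each of its slots $s$ satisfies $u\le s+\theta$ and $d_i(s)>u$ for every $i$.

Hence, during $J_{m-1}$, each good opportunity of the guard lane raises one stamp from at most $u$ to above $u$, as long as such a stamp remains. By (10), there are at most $L_u^*+22Mh$ such stamps, and $X_u\le22Mh$.

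If the guard lane is lucky on $J_{m-1}$ and $X_u>0$, then $L_u^*>(\Lambda-22)Mh\ge\Lambda Mh/2$. So $X_u\le44L_u^*/\Lambda$ whenever the lane is lucky. By (4) and (11), the unlucky event contributes at most
$$22Mh\,(q/5)^{\Lambda Mh}\le\frac{22}{\Lambda}(\mathbb EL_u^*+\sigma)$$
in expectation.

Combining both cases with (9),
$$\sum_{u<T}\mathbb EX_u\le22\,\mathbb EU+66Y/\Lambda\le2^{23}Y/C\le\epsilon Y.$$
This proves (2) and both outage bounds.

**Step 7: Deliveries.** Let $\theta<\infty$. The queue lane makes at most one delivery per admission. Sum (6) over the accepted blocks that start before $T$. No source lags initially, so the counting in Lemma 3 gives $\sum g_J\le\sum_{t<T}Z_t^*$. Also,
$$\sum_J\ell_J\le\sum_{h=1,2,4,\dots}\frac1h\sum_{u<T+4H}L_u^*\le2\sum_{u<T+4H}L_u^*.$$
The queue lane thus averages at most $2\bar Z^*+4\bar L^*$ deliveries per slot.

Now consider a guard delivery of source $i$ in slot $t$. Let $s<t$ be the slot of its previous delivery, or $s=-1$ if there is none. Then $d_i(s)\le t+\theta$. So either $i$ is in benchmark outage in slot $t+\theta$, or the benchmark delivers $i$ in some slot $v\in(s,t+\theta]$.

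Each outage is charged at most once. A benchmark delivery at $v$ is charged only by deliveries of $i$ in $[v-\theta,v)$ and by the first one at or after $v$. The guard lane thus averages at most $(\theta+1)\bar Z^*+\bar L^*$ deliveries. Adding the two lanes proves (ii). $\blacksquare$

## Appendix C: Proofs of Corollaries 1 and 2

**Corollary 1.** Use Appendix B with $\Lambda=2C$. Both lanes are always lucky, and $\ell_J=G=0$.

Suppose there is an unclear block, and choose one, $J$, with the earliest start. Then $W^-$ is clear for every window $W$ of $J$. By Lemma 4, $J$ is neither crowded nor rejected. By Lemma 3 with $W=J$, we have $a_J\le322M|J|$. Lemma 2 now shows that $J$ is clear, a contradiction.

Only Case 2 of Step 6 can therefore occur, and it gives $X_u\le44L_u^*/\Lambda=0$. $\blacksquare$

**Corollary 2.** For $0\le k<\kappa$, put $z_k=(1+\epsilon)^k$, and put $z_{-1}=0$. The dates
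$$d_i^k(s)=\min\{t\ge s:\phi_i(s,t)\ge z_k\}$$
form a profile. Run one copy of BJIT on each profile, with $\theta=\infty$ and its own stamps. Each controller uses the latest sample delivered by any copy. Its loss can then reach $z_k$ only when copy $k$ has that source in outage.

The rounded loss
$$\tilde\phi=\sum_k(z_k-z_{k-1})\mathbf 1\{\phi\ge z_k\}$$
satisfies $\tilde\phi\le\phi\le(1+\epsilon)\tilde\phi$. Apply (2) to each copy against the same benchmark, and sum with weights $z_k-z_{k-1}$. $\blacksquare$

## Appendix D: Proof of Theorem 2

We describe profiles by giving each source a sequence of disjoint intervals, called *requests*. Let $d_i(s)$ be the last slot of the first request of $i$ that starts after $s$, or $\infty$ if there is none. This is a profile.

Consider the latest request of $i$ whose last slot is at most $u$. Source $i$ is in outage in slot $u$ exactly when this request exists and $i$ has not been delivered since it began.

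Fix an integer $a_0\ge6$ with $2^{3^{a_0}}\ge48R$. Write $\alpha=\alpha(N/M)$ and $k=\lfloor(\alpha-4)/2\rfloor$. We take $N/M$, and hence $k$, sufficiently large in terms of $p$ and $R$. In particular $k\ge\alpha/3$, so $B\le kM/256$.

**Step 1: The pattern.** Define
$$f_0(a)=a,\qquad f_j(a)=f_{j-1}^{(2^{3^a})}(a+1).$$
These functions are increasing and satisfy $f_j(a)\ge a+j$. Put $b=f_k(a_0)$ and $F=2^{3^b}$.

The procedure $\mathrm{Build}(I,j)$ does nothing if $j=0$. Otherwise it takes the least unused integer $a\ge a_0$ as its *rank*. It partitions $I$ into intervals of length $F2^{-3^a}$ and adds them to a family $\mathcal P$. It then calls $\mathrm{Build}(\cdot,j-1)$ on these pieces **from right to left**.

Run $\mathrm{Build}([0,F),k)$. A call of rank $a$ creates at most $2^{3^a}$ pieces. By induction on $j$, the least unused rank when that call returns is at most $f_j(a)$. So all ranks are below $b$, and all members of $\mathcal P$ are dyadic intervals of length at least $F^{2/3}$. Every slot of $[0,F)$ lies in exactly $k$ members.

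**Step 2: The pattern fits.** We use the monotonicity of the Ackermann functions and the standard relations
$$A_{j+1}(x)=A_j(A_{j+1}(x-1)),\qquad A_j^{(y)}(x)\le A_{j+1}(x+y),\qquad A_j(2)=4.$$
For $a\ge6$, we also have $2^{3^a}+a+1\le A_3(a-1)$.

We claim that $f_j(a)\le A_{2j}(a)$ for $j\ge1$ and $a\ge6$. This holds for $f_1(a)=a+1$. For $j\ge2$, induction gives
$$f_j(a)\le A_{2j-1}(2^{3^a}+a+1)\le A_{2j-1}(A_{2j}(a-1))=A_{2j}(a).$$
For large $k$, it follows that
$$F\le A_{2k}^{(2)}(a_0)\le A_{2k+1}(a_0+2)\le A_{2k+1}(A_{2k+2}(3))=A_{2k+3}(3)<N/M.$$
The last inequality holds because $2k+3<\alpha$.

For each length $h$ occurring in $\mathcal P$, reserve a separate *pool* of $n_h=\lfloor pMh/16\rfloor\ge pMh/32$ sources. This uses at most $MF\le N$ sources. The remaining sources receive no requests.

**Step 3: Scenarios.** A *phase* lasts $3F$ slots. For $J\in\mathcal P$, let $J^+$ be the next interval of the same length. *Scenario $J$* contains

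- every member of $\mathcal P$ that starts before the end of $J^+$;
- for each length, the first remaining member of that length, if there is one.

Each of these intervals is a request for every source in the pool of its length. Every pool also receives the closing request $[2F,3F)$.

Until $J^+$ ends, the sensors' dates in scenario $J$ equal those under the full pattern. The full pattern is itself a scenario, obtained from any $J$ ending at $F$. The first request of each pool is the same in all scenarios. Thus, when phases are concatenated, the dates seen before a phase reveal nothing about its scenario.

**Step 4: The benchmark.** Fix scenario $J$ and put $h=|J|$. The benchmark serves the closing requests and the scenario's members of length at least $h$. It ignores the others.

We claim that the served members of $\mathcal P$ inside any dyadic interval $I$ have total length at most $7|I|$. They come from calls that began no later than the call that created $J$. Such a call acts on an interval that either contains $J$ or lies wholly to its right.

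- Calls of the first kind act on a chain $I_0\supset\dots\supset I_m$. Put $I_{m+1}=J$, so that the pieces of $I_j$ have length $|I_{j+1}|$. They contribute nothing if $|I_{j+1}|>|I|$. At most one $j$ has $|I_{j+1}|\le|I|<|I_j|$, and it contributes at most $|I|$. Those with $|I_j|\le|I|$ contribute at most $2|I|$ in total.
- A call of the second kind has at most two pieces in the scenario: one starting in $J^+$, and the first remaining one. Different calls have different piece lengths. These calls contribute at most $4|I|$.

This proves the claim. Working from shortest to longest, we can therefore give each served member $J'$ its own $|J'|/8$ slots inside $J'$. We also give the pool of length $h'$ its own $h'/8$ slots inside $[2F,3F)$.

In these slots the benchmark polls the pool's sources in turn, each until it succeeds. The mean number of available successes is $pMh'/8\ge2n_{h'}$. By the Chernoff bound, the pool is left unfinished with probability at most $e^{-pMh'/64}$. The expected outage per phase attributable to served requests, including the preceding closing request, is thus at most
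$$3MF^2e^{-pMF^{2/3}/64}\le1.$$

Every ignored length is at most $h^3/F^2$, by the spacing of the ranks. The ignored pools contain at most $pMh^3/(8F^2)$ sources. The benchmark's expected outage in the phase is therefore at most
$$\frac38\,pMh^2\,\frac hF+1\le\frac{pMh^2}{128R}+1.\tag{12}$$

**Step 5: The causal policy.** Run any causal policy on the full pattern. For $J\in\mathcal P$, let $V_J$ count the sources in its pool that are not delivered during $J\cup J^+$.

We have $\sum_Jn_{|J|}\ge kpMF/32$. The expected number of deliveries in $[0,2F)$ is at most $2pBF$, and each affects at most two of the $V_J$. Since $4pBF\le kpMF/64$, some $J$ has $\mathbb EV_J\ge n_{|J|}/2$.

By Step 3, $V_J$ has the same law in scenario $J$. The sources it counts are in outage throughout $J^+$. Thus every randomized policy has a scenario $J$ in which
$$|J|\,\mathbb EV_J-pM|J|^2/64\ge0.\tag{13}$$

There are finitely many scenarios and finitely many deterministic policies for the slots $[0,2F)$. By von Neumann's minimax theorem, there is one distribution $\mu$ on scenarios under which the left side of (13) has nonnegative mean for every policy.

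Draw the phases independently from $\mu$, and put $K=\mathbb E_\mu[pM|J|^2]\ge pF^{4/3}$. Given the past, a causal policy acts in each phase as a randomized one-phase policy. Together with (12), this gives
$$\bar L\ge\frac{K}{192F},\qquad \bar L^*\le\frac{K}{384RF}+\frac1{3F}.$$
Since $K/F\ge pF^{1/3}\to\infty$, we have $\bar L>R(\bar L^*+1)$ for large $N/M$. $\blacksquare$

## Appendix E: Proof of Theorem 3

Put $h=\lfloor\sqrt{N/M}\rfloor$ and $n=\lfloor pMh/2\rfloor$. Then
$$Mh\ge\sqrt{NM}/2,\qquad n\ge pMh/4,\qquad B\le Mh/16.$$
Divide time into rounds of $h$ slots. In each round, independently select a uniformly random set of $n$ sources. Give each of them that round as a request, in the sense of Appendix D.

The benchmark polls the selected sources in turn, each until it succeeds. By the Chernoff bound, it leaves a round unfinished with probability at most $e^{-pMh/8}$. A source can be in outage only if the round of its latest elapsed request was left unfinished. Hence $\bar L^*\le Ne^{-p\sqrt{NM}/16}$.

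Before the last slot of a round, a blind policy's observations are independent of the selected set. In those slots it delivers, in expectation, at most $pBh\cdot n/N\le n/16$ selected sources. In the last slot it delivers at most $pB\le n/4$ more in expectation. The expected outage in that slot is therefore at least $n/2$, and
$$\bar L\ge\frac{n}{2h}\ge\frac{pM}{8}.\qquad\blacksquare$$
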